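# One Recurrence for the Layering Posterior in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Layering-MCMC samples Bayesian network structures by a Markov chain whose states, called $M$-layerings, each represent many directed acyclic graphs, DAGs. The method rests on a theorem of Viinikka and Koivisto: on $n$ nodes, the posterior probability of an $M$-layering can be computed with $O(4^M n/M)$ arithmetic operations, plus a constant number per possible parent set. Here we give a shorter, self-contained proof. We replace the four-case recurrence over pairs of node sets by a one-line recurrence that assigns a polynomial to a single node set. Its correctness has nothing to do with layers, and its cost is that of Horner's rule. As a by-product, evaluating the polynomials in batches lowers the base $4$ to $3.871$.

## 1 INTRODUCTION

In Bayesian structure learning, a question about a network is answered by a weighted sum over DAGs. Such sums are commonly estimated by Markov chain Monte Carlo (MCMC). Madigan and York (1995) ran the chain on individual DAGs. Friedman and Koller (2003) obtained faster mixing by grouping DAGs according to node orderings, at the price of a bias. Kuipers and Moffa (2017) removed the bias by grouping DAGs according to their root-partitions instead. Viinikka and Koivisto (2020) made the groups larger still, packing consecutive parts of a root-partition into layers of up to $M$ nodes.

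Larger groups are harder to score. The main result of Viinikka and Koivisto (2020, Proposition 4) is that a layering can nevertheless be scored using

$$O\Big(4^M n/M+\sum_v|\mathcal G_v|\Big)$$

arithmetic operations, where $\mathcal G_v$ is the family of possible parent sets of node $v$. Their proof, the only one we know of, builds on the work of Talvitie et al. (2019). It defines a table, indexed by a layer and two node sets, through a recurrence with four cases. A case-by-case induction in their supplement verifies the recurrence. The coefficients of the recurrence form another table over pairs of sets, which a further lemma reduces to subset sums.

In this paper we shorten the proof using two observations. First, the previous part of a partition affects the next part only through one number per node. Treating these numbers as variables leaves one polynomial per node set, and the polynomials satisfy a recurrence with a single case. Second, the partitions compatible with a layering are exactly the paths in a small graph. The recurrence is valid for every graph, so the rules for forming layers play no role in verifying it.

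Several ingredients are inherited, and we prove each one where it is used. The factorization of the posterior of a partition is due to Kuipers and Moffa (2017). Expressing its factors as differences of subset sums appears in Viinikka and Koivisto (2020, Lemma 3) and Viinikka et al. (2020, Lemma 1). Pooling the parent sets that agree on a layer is also from Viinikka and Koivisto (2020), and the values our polynomials take in the algorithm correspond to entries of their table. Our contribution is a simpler argument for computing these values.

The whole proof is in Section 3. Section 4, which the proof does not need, improves the bound.

## 2 PRELIMINARIES

### 2.1 MODULAR POSTERIORS

Let $V$ be a set of $n$ nodes. Each node $v$ has a family $\mathcal G_v$ of subsets of $V\setminus\{v\}$, and each $P\in\mathcal G_v$ has a given weight $\pi_v(P)$. We consider the DAGs $G$ on $V$ in which the parent set $G_v$ of every node $v$ belongs to $\mathcal G_v$. The posterior of such a DAG is

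$$\pi(G):=\prod_{v\in V}\pi_v(G_v).$$

The weights need not be normalized. As in the original theorem, we measure complexity by the number of additions, subtractions, and multiplications of weights.

### 2.2 ROOT-PARTITIONS AND LAYERINGS

For a sequence of sets $R_1R_2\cdots R_k$, write $R_{1:i}:=R_1\cup\cdots\cup R_i$, with $R_{1:0}=\emptyset$. Fix an integer $M$ with $1\le M\le n$.

**Definition 1.** Delete the nodes of a DAG in rounds, each round deleting all nodes that have no parents left. The *root-partition* of the DAG is the ordered partition $R=R_1R_2\cdots R_k$ of $V$ in which $R_i$ is the set deleted in round $i$.

**Definition 2.** The *$M$-layering* $B=B_1B_2\cdots B_\ell$ of an ordered partition $R$ is formed greedily. The first layer is $B_1=R_{1:i}$, for the largest $i$ such that $i=1$ or $|R_{1:i}|\le M$. The other layers are formed in the same way from the remaining parts.

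Let $\pi(R)$ be the sum of $\pi(G)$ over the DAGs with root-partition $R$. Let $\pi(B)$ be the sum of $\pi(R)$ over the ordered partitions with $M$-layering $B$. The task is to compute $\pi(B)$ for a given $B$.

## 3 COMPUTING THE LAYERING POSTERIOR

We first give a recurrence that sums $\pi(R)$ over the paths of an arbitrary graph of node sets. Then we choose the graph and count the operations.

### 3.1 SUMMING OVER PATHS

For a vector $x=(x_v)_{v\in V}$ and a set $S\subseteq V$, write $x^S:=\prod_{v\in S}x_v$. For $U\subseteq V$, let $z(U)$ be the vector with entries

$$z_v(U):=\sum_{P\in\mathcal G_v:\;P\subseteq U}\pi_v(P).$$

The *chain* of an ordered partition $R=R_1\cdots R_k$ of $V$ is the sequence $U_0,U_1,\ldots,U_k$ with $U_i:=R_{1:i}$. It increases strictly from $\emptyset$ to $V$, and every such sequence is the chain of exactly one partition.

Take any directed graph on subsets of $V$ in which every arc $U\to W$ satisfies $U\subsetneq W$. Define multilinear polynomials by $F_V:=1$ and, for $U\ne V$,

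$$F_U(x):=\sum_{W:\;U\to W}F_W\big(z(W)-z(U)\big)\;x^{W\setminus U}.\tag{1}$$

**Lemma 1.** *The value $F_\emptyset(z(\emptyset))$ is the sum of $\pi(R)$ over all $R$ whose chain is a path in the graph.*

*Proof.* A node is deleted in the first round that starts with all its parents gone. Hence $G$ has root-partition $R$ exactly when every $v\in R_i$ satisfies $G_v\subseteq U_{i-1}$ and, if $i>1$, also $G_v\not\subseteq U_{i-2}$. Parent sets meeting these conditions cannot create a cycle, so they can be chosen independently. Summing over the choices gives

$$\pi(R)=z(U_0)^{R_1}\prod_{i=2}^{k}\big(z(U_{i-1})-z(U_{i-2})\big)^{R_i}.$$

Now expand $F_\emptyset(z(\emptyset))$ by applying (1) until $F_V$ is reached. There is one term for each path $\emptyset=U_0\to\cdots\to U_k=V$, and that term is the product just displayed. ∎

### 3.2 THE GRAPH OF A LAYERING

Fix an $M$-layering $B=B_1\cdots B_\ell$, and put $L_j:=B_{1:j}$ and $B_{\ell+1}:=\emptyset$. Call $B_j$ *small* if $|B_j|\le M$, and *large* otherwise.

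The *cuts of layer $j$* are all the sets $U$ with $L_{j-1}\subseteq U\subseteq L_j$ if $B_j$ is small, and only $L_{j-1}$ and $L_j$ if it is large. Either way, a layer has at most $2^M$ cuts and at most $3^M$ nested pairs of cuts.

Draw an arc $U\to W$ whenever $U\subsetneq W$ are cuts of the same layer, with one restriction: for $j\ge1$, an arc leaving $L_j$ must satisfy

$$|B_j|+|W\setminus L_j|>M.\tag{2}$$

**Lemma 2.** *The $M$-layering of $R$ is $B$ if and only if the chain of $R$ is a path in this graph.*

*Proof.* No arc skips over a set $L_j$. So both statements imply that the chain contains every $L_j$, that is, that $B$ arises by merging consecutive parts of $R$. Assume this. By Definition 2, the merging is the greedy one exactly when

(a) every large layer is a single part, and

(b) every layer but the last exceeds $M$ nodes when the next part is added to it.

Condition (a) says that consecutive members of the chain are cuts of the same layer, and condition (b) is (2). ∎

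Together, the lemmas give $\pi(B)=F_\emptyset(z(\emptyset))$.

**Example 1.** Let $V=\{a,b,c\}$, $M=2$, and $B=\{a,b\}\{c\}$. Give every parent set weight $1$, so that $z_v(U)=2^{|U|}$ for $v\notin U$. Then (1) yields

$$F_{\{a,b\}}=x_c,\qquad F_{\{a\}}=2x_b,\qquad F_{\{b\}}=2x_a,\qquad F_\emptyset=2x_a+2x_b+3x_ax_b.$$

Thus $\pi(B)=7$. The three terms count the DAGs with root-partitions $\{a\}\{b\}\{c\}$, $\{b\}\{a\}\{c\}$, and $\{a,b\}\{c\}$.

### 3.3 COUNTING THE OPERATIONS

We compute the polynomials of the cuts in decreasing order of size. Each arc $U\to W$ supplies one coefficient of $F_U$, at the cost of one evaluation of $F_W$. If the arc lies in layer $j$, then $F_W$ involves only variables $x_v$ with $v\in B_j\cup B_{j+1}$. It therefore suffices to tabulate $z_v$ for these nodes on the cuts of layer $j$.

To do so for one node $v$, keep a counter for each cut of the layer. Add the weight of each $P\in\mathcal G_v$ with $P\subseteq L_j$ to the counter of the smallest cut containing $P$. Then $z_v(U)$ is the sum of the counters of the cuts contained in $U$. This takes $O(|\mathcal G_v|+3^M)$ additions, and each node is processed for at most two layers.

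Consider then the evaluations. A multilinear polynomial in $m$ variables is evaluated with $O(2^m)$ operations by Horner's rule: write it as $F'+x_vF''$ and recurse on $F'$ and $F''$. This bound also covers the $m$ subtractions that form the argument. We group the arcs of layer $j$ by their head $W$.

- If $W\ne L_j$, then $B_j$ is small. Put $d:=|W\setminus L_{j-1}|$. At most $2^d$ arcs enter $W$, and $F_W$ has at most $M-d$ variables. The cost is $O(2^M)$ for each of at most $2^M$ such cuts.
- If $W=L_j$, then at most $2^M$ arcs enter $W$. The polynomial $F_W$ has at most $M$ variables or, if $B_{j+1}$ is large, is a single term of degree $|B_{j+1}|$. The cost is $O(4^M+2^M|B_{j+1}|)$.

The last evaluation, $F_\emptyset(z(\emptyset))$, likewise costs $O(2^M+|B_1|)$. The total is thus

$$O\Big(4^M\ell+3^Mn+\sum_v|\mathcal G_v|\Big).$$

By Definition 2, two adjacent layers together have more than $M$ nodes, so $\ell\le 2n/M+1\le 3n/M$. Since also $3^M=O(4^M/M)$, we have proved the theorem of Viinikka and Koivisto (2020):

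**Proposition 3.** *For every $M$-layering $B$, the posterior $\pi(B)$ can be computed using $O\big(4^Mn/M+\sum_v|\mathcal G_v|\big)$ arithmetic operations.*

## 4 EVALUATING IN BATCHES

In (1), the same polynomial is evaluated at many points, all known in advance. A known way to speed this up is to split the variables into two groups and multiply matrices (Nüsken and Ziegler, 2004; De Sa et al., 2016, App. E.1.2). Koivisto and Röyskö (2020) used a similar split for the unconstrained sum over DAGs. We are not aware of an earlier application to layerings.

**Proposition 4.** *Suppose that $N\times N$ matrices can be multiplied using $O(N^\omega)$ operations, where $2\le\omega\le3$, and let $\alpha:=2^{(\omega-1)/2}$. Then $\pi(B)$ can be computed using $O\big((2+\alpha)^Mn/M+\sum_v|\mathcal G_v|\big)$ arithmetic operations.*

*Proof.* Let $F=\sum_S c_Sx^S$ have at most $m$ variables, and put $N:=2^{\lceil m/2\rceil}$. Split the variables into two groups of size at most $\lceil m/2\rceil$ and write

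$$F(x)=\sum_{T}\Big(\sum_{S}x^S\,c_{S\cup T}\Big)x^T,$$

where $S$ and $T$ range over the subsets of the first and the second group. For a batch of at most $N$ points, all the inner sums are entries of one product of $N\times N$ matrices, padded with zeros if needed. Listing the monomials $x^S$ and $x^T$ and forming the outer sums takes $O(N^2)$ further operations. Hence evaluating $F$ at up to $2^d$ points costs

$$O\big((2^d/N+1)N^\omega\big)=O\big(2^d\alpha^m+(\sqrt2\,\alpha)^m\big).$$

Use this in place of Horner's rule in Section 3.3. In the first case, $m=M-d$, and a layer has at most $\binom Md$ cuts with a given $d$. By the binomial theorem, the cost per layer is $O\big((2+\alpha)^M+(1+\sqrt2\,\alpha)^M\big)$. In the second case, taking $d=m=M$ gives $O((2\alpha)^M)$, while single terms are evaluated as before. The remaining work is $O(3^Mn+\sum_v|\mathcal G_v|)$.

Because $\sqrt2\le\alpha\le2$, both $1+\sqrt2\,\alpha$ and $2\alpha$ are at most $2+\alpha$, and $3^M=O((2+\alpha)^M/M)$. The claim follows from $\ell\le3n/M$. ∎

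Strassen (1969) showed that $\omega=\log_2 7$ satisfies the hypothesis, which gives the base $2+\sqrt{7/2}<3.871$.

## 5 CONCLUDING REMARKS

We derived the complexity bound for the layering posterior from the single recurrence (1). One expansion of that recurrence takes the place of the case-by-case induction. No table of restricted parent-set sums is defined, so no lemma is needed to compute one. Apart from the count of operations, the rules for forming layers enter only through Lemma 2.

The polynomials also support the partition sampling that layering-MCMC requires. Assume nonnegative weights and $\pi(B)>0$, and start from $U=\emptyset$ and $x=z(\emptyset)$. Choose an arc $U\to W$ with probability proportional to its term in $F_U(x)$, and continue from $W$ with $x=z(W)-z(U)$. The probabilities along a path telescope to $\pi(R)/\pi(B)$.

Our results concern operation counts. Like the original algorithm, ours subtracts, and so may lose accuracy in floating-point arithmetic; Viinikka et al. (2020) discuss this issue. We also do not claim that Proposition 4 gives a speedup at the small values of $M$ used in practice. Finally, the unconstrained sum over DAGs admits a simple inclusion–exclusion algorithm with base $3$ (Tian and He, 2009). We do not know whether that base can be reached for layerings.

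## References

De Sa, C., Gu, A., Puttagunta, R., Ré, C., and Rudra, A. (2016). A two pronged progress in structured dense matrix multiplication. arXiv:1611.01569.

Friedman, N. and Koller, D. (2003). Being Bayesian about network structure. A Bayesian approach to structure discovery in Bayesian networks. *Machine Learning*, 50(1-2):95–125.

Koivisto, M. and Röyskö, A. (2020). Fast multi-subset transform and weighted sums over acyclic digraphs. In *17th Scandinavian Symposium and Workshops on Algorithm Theory, SWAT 2020*, LIPIcs 162, pages 29:1–29:12.

Kuipers, J. and Moffa, G. (2017). Partition MCMC for inference on acyclic digraphs. *Journal of the American Statistical Association*, 112:282–299.

Madigan, D. and York, J. (1995). Bayesian graphical models for discrete data. *International Statistical Review*, 63:215–232.

Nüsken, M. and Ziegler, M. (2004). Fast multipoint evaluation of bivariate polynomials. In *12th European Symposium on Algorithms, ESA 2004*. arXiv:cs/0403022.

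Strassen, V. (1969). Gaussian elimination is not optimal. *Numerische Mathematik*, 13:354–356.

Talvitie, T., Vuoksenmaa, A., and Koivisto, M. (2019). Exact sampling of directed acyclic graphs from modular distributions. In *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence, UAI 2019*, PMLR 115, pages 965–974.

Tian, J. and He, R. (2009). Computing posterior probabilities of structural features in Bayesian networks. In *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence, UAI 2009*, pages 538–547.

Viinikka, J., Hyttinen, A., Pensar, J., and Koivisto, M. (2020). Towards scalable Bayesian learning of causal DAGs. In *Advances in Neural Information Processing Systems 33*. arXiv:2010.00684.

Viinikka, J. and Koivisto, M. (2020). Layering-MCMC for structure learning in Bayesian networks. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence, UAI 2020*, PMLR 124, pages 839–848, with supplement.
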